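# Sharp Regularization Thresholds for Homogeneity Testing with Kernel Fisher Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient conditions on the regularization sequence $\gamma_n$ for the kernel Fisher discriminant test statistic to be asymptotically standard normal under the null hypothesis. The conditions are deterministic, and they apply whenever the covariance operator has finite trace and infinite rank. Under the assumptions of Harchaoui, Bach and Moulines, whose theorem needs $\gamma_n\gg n^{-1/2}$, the exact universal threshold is $n^{-3/4}$, apart from one exceptional ratio of sample sizes. A corrected statistic has the exact threshold $n^{-1}$. The limiting power of both statistics against local alternatives is also obtained.

## 1. Introduction

Two independent i.i.d. samples, of sizes $n_1$ and $n_2$, are drawn from distributions $P_1$ and $P_2$ on a measurable space $\mathcal X$, and we wish to test $P_1=P_2$. Kernel tests do this by comparing the sample means in a reproducing kernel Hilbert space (Gretton et al., 2012). Harchaoui, Bach and Moulines (2008), hereafter HBM, normalize the difference of means by the within-sample covariance plus a ridge $\gamma_n$, as in kernel Fisher discriminant analysis (KFDA).

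Their main result (HBM, Theorem 3) concerns a bounded kernel whose covariance operator has infinitely many positive eigenvalues, with $\sum_p\lambda_p^{1/2}<\infty$. It states that the studentized statistic $\widehat T_n$ is asymptotically $\mathcal N(0,1)$ under the null hypothesis if
$$\gamma_n\to0\qquad\text{and}\qquad \frac{d_1}{d_2\,\gamma_n\sqrt n}\to0. \tag{1}$$
Here $n=n_1+n_2$, and $d_1\ge d_2$ are effective dimensions, recalled below. Their Theorem 7 gives the local power under further conditions. Condition (1) excludes the values of $\gamma_n$ that are optimal for standard smoothness classes (see Section 5).

Later work reaches smaller $\gamma_n$ with other statistics. Balasubramanian et al. (2021) prove a normal limit in goodness-of-fit testing, where the covariance is known. Hagrass et al. (2024) and Li and Yuan (2026) estimate the covariance on separate data and calibrate by permutation; they obtain separation rates rather than limit laws. Sang et al. (2026) prove a normal limit in a regression problem, using an independent auxiliary sample, polynomially decaying eigenvalues and bounded eigenfunctions. Ozier-Lafontaine et al. (2024) and Lacroix et al. (2026) replace the ridge by spectral truncation. For $\widehat T_n$ itself, we know of no necessary condition and of no improvement of (1) in HBM's generality.

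We determine here all the sequences $\gamma_n$ for which $\widehat T_n$ is asymptotically standard normal. In particular, $\sqrt n$ can be replaced by $n$ in (1), and the summability assumption can be removed.

The two obstructions that we find have finite-dimensional precedents. One is a bias of order $(\text{dimension})^{3/2}/n$ (Portnoy, 1988). The other is the interaction of kurtosis and leverage in the $F$ test (Calhoun, 2011). Our correction deletes the diagonal of a hat matrix, a device due to work on instrumental variables (Chao et al., 2012; for ridge matrices, Dovì et al., 2024). The main new tool is a two-sided comparison between the empirical ridge leverages and a clipped population covariance. It holds for every $\gamma_n$, including those for which the empirical covariance no longer approximates the true one.

Sections 2 and 3 introduce the operators and the statistics. Section 4 states the results, and Section 5 applies them to spline and Gaussian kernels. The proofs follow the conclusion.

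## 2. Covariance and leverage in reproducing kernel Hilbert spaces

We recall the usual covariance operator, and then define the clipped version in which our criterion is expressed.

### 2.1 Covariance operator

Let $k$ be a measurable positive definite kernel with separable reproducing kernel Hilbert space $\mathcal H$, and let $X\sim P$. We use one of two assumptions.

- **(A0)** $\mathbb E\,k(X,X)<\infty$.
- **(A1)** $\kappa:=4\sup_xk(x,x)<\infty$.

Put $\mu=\mathbb E\,k(X,\cdot)$, $\phi(x)=k(x,\cdot)-\mu$ and $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$. Under (A1), $\|\phi\|^2\le\kappa$. The eigenvalues of $\Sigma$ are denoted by $\lambda_p$, and the nonparametric case is described by the following assumption.

- **(B)** $\Sigma$ has infinitely many positive eigenvalues.

For a positive trace-class operator $S$ and $\gamma>0$, define the effective dimensions and the ridge leverage (cf. Bach, 2013) by
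$$d_r(S,\gamma)=\big\{\operatorname{Tr}[S^r(S+\gamma)^{-r}]\big\}^{1/r},\qquad \ell_S(x)=\langle\phi(x),(S+\gamma)^{-1}\phi(x)\rangle .$$
We write $\gamma=\gamma_n$, $d_r=d_r(\Sigma,\gamma)$, $\ell=\ell_\Sigma$ and $L=\mathbb E\,\ell(X)^2/n$. Since $\mathbb E\,\ell(X)=d_1$,
$$d_2^2\le d_1,\qquad d_1^2/n\le L,\qquad\text{and, under (A1),}\quad L\le\kappa d_1/(n\gamma). \tag{2}$$
For fixed $P$, as $\gamma\to0$, dominated convergence gives $\gamma d_1\to0$, and (B) gives $d_2\to\infty$.

### 2.2 Clipped covariance operator

When $\gamma$ is small, $d_1$, $d_2$ and $L$ may be dominated by events too rare to occur in the sample. We therefore clip the leverage at $n$. Let $\bar\Sigma$ be the largest positive solution of
$$S=\mathbb E\big[\min\{1,n/\ell_S(X)\}\;\phi(X)\otimes\phi(X)\big]. \tag{3}$$
This is a regularized M-functional of scatter with Huber weights (cf. Maronna, 1976).

The solution exists under (A0). The right side of (3) is increasing in $S$ and bounded by $\Sigma$, so its iterates started at $\Sigma$ decrease and converge in trace norm. The limit solves (3) by dominated convergence, and it dominates every other solution. Set
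$$h(x)=\min\{1,\ell_{\bar\Sigma}(x)/n\},\qquad \bar d_r=d_r(\bar\Sigma,\gamma),\qquad \bar L=n\,\mathbb E\,h(X)^2 .$$
We always have $\bar d_r\le d_r$. If $\ell\le n$ almost surely, then $\bar\Sigma=\Sigma$ and all the bars can be dropped. This is the case under (A1) when $n\gamma\ge\kappa$.

## 3. KFDA-based test statistics

Throughout, $n_u/n\to\rho_u>0$ for $u=1,2$.

### 3.1 Studentized discriminant ratio

Let $\hat\delta$ be the second empirical mean element minus the first. Let $\hat\Sigma_W$ be the average of the two empirical covariance operators, with weights $n_u/n$. The statistic of HBM is
$$\widehat T_n=\frac{F_n-d_1(\hat\Sigma_W,\gamma)}{\sqrt2\,d_2(\hat\Sigma_W,\gamma)},\qquad F_n=\frac{n_1n_2}{n}\langle\hat\delta,(\hat\Sigma_W+\gamma)^{-1}\hat\delta\rangle .$$

### 3.2 Computation and diagonal correction

Let $Z_1,\dots,Z_n$ be the pooled sample, with empirical covariance $\hat\Sigma$ and Gram matrix $\mathbf K$. With $\Pi=I-\mathbf 1\mathbf 1^T/n$, define
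$$H=\Pi\mathbf K\Pi\,(\Pi\mathbf K\Pi+n\gamma)^{-1},\qquad t_1=\operatorname{Tr}H,\qquad t_2=\|H\|_{\rm HS},\qquad D=\sum_iH_{ii}^2 .$$
Then $0\preceq H\preceq I$ and $t_r=d_r(\hat\Sigma,\gamma)$.

Give $Z_i$ the label $y_i=\omega_u$ if it belongs to sample $u$, where $\omega_1=-\sqrt{n_2/n_1}$ and $\omega_2=\sqrt{n_1/n_2}$. The labels satisfy
$$\sum_iy_i=0,\qquad y_i^2=1+\tau y_i,\qquad \tau=(n_1-n_2)/\sqrt{n_1n_2}.$$
The vector $v=n^{-1}\sum_iy_ik(Z_i,\cdot)=n^{-1}\sqrt{n_1n_2}\,\hat\delta$ satisfies $\hat\Sigma=\hat\Sigma_W+v\otimes v$ and $n\langle v,(\hat\Sigma+\gamma)^{-1}v\rangle=y^THy$. The Sherman–Morrison formula and eigenvalue interlacing give
$$F_n=Y+\frac{Y^2}{n-Y}\quad\text{with }Y=y^THy,\qquad |d_r(\hat\Sigma_W,\gamma)^r-t_r^r|\le1\quad(r=1,2). \tag{4}$$

Write $A^\circ$ for the matrix $A$ with its diagonal set to zero. The corrected statistic is
$$U_n=\frac{y^TH^\circ y}{\sqrt2\,\|H^\circ\|_{\rm HS}} .$$
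It has the same computational cost as $\widehat T_n$. Either statistic is set to zero if its denominator vanishes.

## 4. Main results

We treat the null hypothesis first, and local alternatives afterwards.

### 4.1 Limiting distribution under the null hypothesis

In this subsection $P_1=P_2=P$.

**Theorem 1.** *Assume (A0) and (B), and let $\gamma_n>0$ be any sequence. Then $\widehat T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ if and only if $\gamma_n\to0$ and*
$$\frac{\bar d_1^{\,2}}{n\,(\bar d_2^{\,2}+\bar L)^{1/2}}\to0,\qquad (1-6\rho_1\rho_2)\,\frac{\bar L}{\bar d_2^{\,2}}\to0. \tag{5}$$
*When $\gamma_n\to0$, (5) is equivalent to its observable counterpart*
$$\frac{t_1^2}{n\,t_2}\xrightarrow{P}0,\qquad (1-6\rho_1\rho_2)\,\frac{D}{t_2^2}\xrightarrow{P}0. \tag{6}$$
*If $k$ and $P$ depend on $n$, satisfy (A0), and $\bar d_2^{\,2}+\bar L\to\infty$, then the normal limit, (5) and (6) are again equivalent.*

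The first condition in (5) governs the centering of $\widehat T_n$, and the second its variance. For bounded kernels we obtain a condition that compares directly with (1).

**Corollary 2.** *Assume (A1) and (B). If $\gamma_n\to0$ and $d_1/(d_2\gamma_n\,n)=O(1)$, then $\widehat T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

Since $P$ is unknown, one would also like to know which sequences are valid for every member of a class.

**Theorem 3.** *Let $0<a\le1$ and $\gamma_n\to0$.*

*(i) If $\liminf n^{1-a/2}\gamma_n>0$, then $\widehat T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ for every $(k,P)$ satisfying (A1), (B) and $\sum_p\lambda_p^a<\infty$.*

*(ii) If $\liminf n^{1-a/2}\gamma_n=0$ and $\rho_1\rho_2\ne1/6$, this convergence fails for some such pair $(k,P)$, which does not depend on $n$.*

The class considered by HBM is $a=1/2$, and its threshold is $n^{-3/4}$. The corrected statistic needs no summability assumption and tolerates less regularization.

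**Theorem 4.** *Let $\gamma_n\to0$.*

*(i) Assume (A0) and (B). If $\bar d_1=o(n)$, then $U_n\xrightarrow{\mathcal D}\mathcal N(0,1)$. This holds in particular if $\liminf n\gamma_n>0$.*

*(ii) If $\liminf n\gamma_n=0$, this convergence fails for some fixed $(k,P)$ satisfying (A1) and (B).*

### 4.2 Limiting distribution against local alternatives

Now $P_1$ and $P_2$ may both depend on $n$. The quantities $\Sigma$, $d_r$, $\ell$ and $L$ refer to the pooled distribution $P=(n_1P_1+n_2P_2)/n$. Let $\delta=\mu_2-\mu_1$ be the difference of the mean elements, and put
$$\chi_n=\Big\|\frac{d(P_2-P_1)}{dP}\Big\|_{L^2(P)},\qquad \Delta_n=\frac{n_1n_2}{n}\,\frac{\langle\delta,(\Sigma+\gamma_n)^{-1}\delta\rangle}{\sqrt2\,d_2}.$$
The alternatives are local in the following sense, which makes $\Delta_n$ bounded.

- **(C)** $n\chi_n^2=O(d_2)$.

**Theorem 5.** *Assume (A1), (C), $d_2\to\infty$ and $n\gamma_n\to\infty$.*

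*(i) $U_n-\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*(ii) If $L=o(d_2)$, then $\widehat T_n-\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

*(iii) If $\rho_1\ne\rho_2$ and $L\ne o(d_2)$, the conclusion of (ii) fails for some sequence of pairs that satisfies (C) and has the same pooled distributions.*

In the parametrization of HBM, this reads as follows.

**Corollary 6.** *Assume (A1). Let $P_1$ be fixed, with covariance $\Sigma_1$ satisfying (B), and write $d_r'=d_r(\Sigma_1,\gamma_n)$. Let $P_2\ll P_1$ and $\eta_n=\|dP_2/dP_1-1\|_{L^2(P_1)}$. Suppose that*
$$\gamma_n\to0,\qquad \frac{d_1'}{d_2'\gamma_n\,n}\to0,\qquad n\eta_n^2=O(d_2'),\qquad \frac{n\langle\delta,(\Sigma_1+\gamma_n)^{-1}\delta\rangle}{d_2'}\to\Delta .$$
*Then $\widehat T_n\xrightarrow{\mathcal D}\mathcal N(\rho_1\rho_2\Delta/\sqrt2,\,1)$.*

By (12) below, the second condition holds throughout the range of Theorem 3(i). The factor $1/\sqrt2$ comes from the definition of $\widehat T_n$; it is missing from the statement of HBM's Theorem 7.

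## 5. Discussion

We illustrate the results on two standard kernels.

**Periodic spline kernel.** Let $P$ be uniform on the circle, and let $k$ be the periodic spline kernel of order $m\ge1$. Then $\ell\equiv d_1$ by translation invariance, and $d_1\asymp d_2^2\asymp\gamma^{-1/(2m)}$. For $\gamma_n\to0$, Theorem 1 gives
$$\widehat T_n\xrightarrow{\mathcal D}\mathcal N(0,1)\iff\gamma_n\gg n^{-4m/3}.$$
Indeed, if $d_1\le n$, the bars can be dropped and (5) reduces to $d_1^{3/2}/n\to0$. Smaller values of $\gamma$ violate (6): we have $t_1^2/t_2\ge t_1^{3/2}$, $t_1$ decreases in $\gamma$, and $t_1$ is already of order $n$ when $d_1=n$, by Proposition 7.

In comparison, (1) requires $\gamma_n\gg n^{-2m/(4m+1)}$. The rate-optimal choice over a Sobolev ball of order $m$ balances $\gamma$ against $d_2/n$, which gives $\gamma_n\asymp n^{-4m/(4m+1)}$. This choice is excluded by (1), and is covered by Theorems 1 and 5(ii).

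**Gaussian kernel.** Let $P$ have a density bounded below on $[0,1]^d$. Every $f\in\mathcal H$ is uniformly within $Ce^{-r}\|f\|$ of its Taylor polynomial of degree $r$. Polynomials of degree $r$ satisfy $\|p\|_\infty\le Cr^d\|p\|_{L^2(P)}$, by expansion in Legendre polynomials. Taking $r=\lceil\log(1/\gamma)\rceil$ gives
$$\ell(x)=\sup_f\frac{(f(x)-Pf)^2}{\operatorname{Var}_Pf+\gamma\|f\|^2}\le Cr^{2d}.$$
If $\gamma_n\to0$ and $\gamma_n\ge\exp(-n^{1/(4d)})$, then $\ell\le n$ for large $n$ and $d_1^2/n\le L=O(1)$. Hence (5) holds, and the ridge may decay faster than every power of $n$.

## 6. Conclusion

The normal calibration of the KFDA test is decided by three functionals of a clipped covariance operator. This criterion yields exact thresholds for the regularization parameter, and deleting the diagonal of the hat matrix lowers the universal threshold to $1/n$. Our results are asymptotic: we give no rates of convergence, and we do not treat a choice of $\gamma_n$ that depends on the data.

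## 7. Proof of preliminary results

In this section the $Z_i$ are i.i.d. with law $P$, and $\phi_i=\phi(Z_i)$. For vectors $v_1,\dots,v_n\in\mathcal H$ with Gram matrix $\Gamma$, the *hat matrix* is $\Gamma(\Gamma+n\gamma)^{-1}$. Its entries are $\langle v_i,(\sum_lv_l\otimes v_l+n\gamma)^{-1}v_j\rangle$.

Let $\Phi:\mathbb R^n\to\mathcal H$ have columns $\phi_i-\bar\phi$, where $\bar\phi$ is the average of the $\phi_i$. Then $H=n^{-1}\Phi^*(\hat\Sigma+\gamma)^{-1}\Phi$ is the hat matrix of these columns. Let $H'$ be the hat matrix of the $\phi_i$. Centering changes a Gram matrix by a matrix of rank at most two, so Lemma 11(a) gives
$$\|H-H'\|_{\rm HS}\le\sqrt2,\qquad|\operatorname{Tr}(H-H')|\le2. \tag{7}$$
We write $A\asymp_PB$ when both $A/B$ and $B/A$ are bounded in probability, and $|\cdot|$ for the Euclidean norm.

**Proposition 7.** *Let $k$, $P$ and $\gamma$ depend on $n$ in any way, subject to (A0). Then*
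$$1+t_1\asymp_P1+\bar d_1,\qquad 1+D\asymp_P1+\bar L,\qquad 1+t_2^2\asymp_P1+\bar d_2^{\,2}+\bar L .$$

*Proof.* Put
$$w_i=\min\{1,n/\ell_{\bar\Sigma}(Z_i)\},\qquad h_i=h(Z_i),\qquad \psi_i=w_i^{1/2}(\bar\Sigma+\gamma)^{-1/2}\phi_i .$$
Then $\|\psi_i\|^2=nh_i$. By (3), $\mathbb E\,\psi_i\otimes\psi_i=W:=\bar\Sigma(\bar\Sigma+\gamma)^{-1}$. In particular $\bar d_1=n\mathbb Eh_1\ge\bar L$.

Let $\tilde H$ be the hat matrix of the vectors $w_i^{1/2}\phi_i$. Let $G_{ij}=\langle\psi_i,\psi_j\rangle/n$ and $\mathcal E=n^{-1}\sum_i\psi_i\otimes\psi_i-W$.

*Upper bounds.* We have $\mathbb E\|\mathcal E\|_{\rm HS}^2\le\mathbb E\|\psi_1\|^4/n=\bar L$. The number $r$ of indices with $w_i<1$ is at most $\sum h_i^2$, so $\mathbb Er\le\bar L$. The Gram matrices defining $H$ and $\tilde H$ differ by a matrix of rank at most $2+2r$. Lemma 11(a,b) gives
$$\|H-G\|_{\rm HS}\le\sqrt{2+2r}+\|\mathcal E\|_{\rm HS}=O_P\big((1+\bar L)^{1/2}\big).$$
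Since $G_{ii}=h_i$ and $\|G\|_{\rm HS}=\|W+\mathcal E\|_{\rm HS}$, it follows that
$$D=O_P(1+\bar L),\qquad|t_2-\bar d_2|=O_P\big((1+\bar L)^{1/2}\big). \tag{8}$$
The map $S\mapsto d_1(S,\gamma)$ is concave, so $\mathbb E\operatorname{Tr}\tilde H\le\bar d_1$ by (3) and Jensen's inequality. Hence $t_1\le\operatorname{Tr}\tilde H+2+2r=O_P(1+\bar d_1)$.

*Lower bounds.* Let $q_i=\langle\psi_i,(I+\mathcal E)\psi_i\rangle/\|\psi_i\|^2$, with $q_i=1$ if $\psi_i=0$. Then $\mathbb E[q_i\mid Z_i]\le1+h_i\le2$. By the Cauchy–Schwarz inequality,
$$\tilde H_{ii}=n^{-1}\langle\psi_i,(I+\mathcal E)^{-1}\psi_i\rangle\ge h_i/q_i .$$
For $0\le t<1$, the set $J_t=\{i:h_i>t\}$ contains every index with $w_i<1$. Lemma 11(c) therefore gives
$$\sum_{i\in J_t}H'_{ii}\ge\sum_{i\in J_t}\tilde H_{ii}\ge\sum_{i\in J_t}h_i/q_i .$$
We use this at $t=0$, and also integrate it over $t\in[0,1)$. With Cauchy–Schwarz again,
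$$\operatorname{Tr}H'\ge\frac{(\sum h_i)^2}{\sum h_iq_i},\qquad \sum_ih_iH'_{ii}\ge\frac{(\sum h_i^2)^2}{\sum h_i^2q_i},\qquad\text{whence}\quad\sum_iH_{ii}'^{\,2}\ge\frac{(\sum h_i^2)^3}{(\sum h_i^2q_i)^2}.$$

By passing to subsequences, we may assume that $\bar L$ is bounded or tends to infinity. In the first case $1+\bar L=O_P(1+D)$ trivially. In the second, $\sum h_i^2/\bar L\to1$ in probability, because the variance of the sum is at most $\bar L$. Also $\sum h_i^2q_i=O_P(\bar L)$. With (7), this gives $1+\bar L=O_P(1+D)$.

The same argument gives $1+\bar d_1=O_P(1+t_1)$. The third assertion follows from (8), the second assertion and $D\le t_2^2$. ∎

**Lemma 8.** *Let $(k,P)$ be fixed and satisfy (A0) and (B), and let $\gamma_n\to0$. Then $t_2\to\infty$ in probability. If moreover $t_1=o_P(n)$, then $\|H^\circ\|_{\rm HS}\to\infty$ in probability.*

*Proof.* Fix $m$. Let $e_1,\dots,e_m$ be orthonormal eigenvectors of $\Sigma$ with positive eigenvalues. Put $f_p=\lambda_p^{-1/2}e_p$ and $v_p=n^{-1/2}\Phi^*f_p$. Then $v_p^Tv_q=\langle f_p,\hat\Sigma f_q\rangle\to\mathbb 1\{p=q\}$ in probability, and
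$$v_p^T(I-H)v_p=\gamma\langle f_p,\hat\Sigma(\hat\Sigma+\gamma)^{-1}f_p\rangle\le\gamma/\lambda_p\to0 .$$
Taking the Hilbert–Schmidt inner product of $H$ with $\sum_pv_pv_p^T$ gives $t_2\ge\sqrt m-o_P(1)$.

Next, let $x_i=\langle f_p,\phi_i\rangle$. These variables are i.i.d., centered and square integrable. For every $c>0$,
$$\sum_iH_{ii}v_{p,i}^2\le2\bar x^2+\frac{2c^2t_1}n+\frac2n\sum_ix_i^2\,\mathbb 1\{|x_i|>c\}.$$
If $t_1=o_P(n)$, the left side is thus $o_P(1)$, and the same inner product gives $\|H^\circ\|_{\rm HS}\ge\sqrt m-o_P(1)$. Finally, $m$ is arbitrary. ∎

**Lemma 9.** *Let $P$ depend on $n$. Assume (A1), $\epsilon:=\kappa/(n\gamma)\to0$ and $d_2\to\infty$. Let $g=g_n$ be uniformly bounded functions with $\mathbb Eg=0$ and $n\mathbb Eg^2=O(d_2)$. Put $\mathbf g=(g(Z_i))_i$ and $\nu=\mathbb E[g\phi]$. Then*

*(a) $\|H^\circ\|_{\rm HS}=d_2(1+o_P(1))$;*

*(b) $\sum_iH_{ii}g(Z_i)=\mathbb E[\ell g]+O_P(\sqrt{d_2}+\sqrt{\epsilon d_2L})$;*

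*(c) $\mathbf g^TH^\circ\mathbf g=n\langle \nu,(\Sigma+\gamma)^{-1}\nu\rangle+o_P(d_2)$.*

*Proof.* Let $S=n^{-1}\sum\phi_i\otimes\phi_i$, $f_j=(\Sigma+\gamma)^{-1}\phi_j$ and $G_{ij}=\langle\phi_i,f_j\rangle/n$. Note that $|G_{ij}|\le\epsilon$. We have
$$(S+\gamma)f_j=(1+G_{jj})\phi_j+\zeta_j,\qquad\zeta_j=\frac1n\sum_{l\ne j}\langle\phi_l,f_j\rangle\phi_l-\Sigma f_j .$$
Therefore
$$G_{ij}=(1+G_{jj})H'_{ij}+R_{ij},\qquad R_{ij}=n^{-1}\langle\phi_i,(S+\gamma)^{-1}\zeta_j\rangle .$$
With $z_j=\|\zeta_j\|^2/(n\gamma)$, we have $\sum_iR_{ij}^2\le z_j$ and $R_{jj}^2\le H'_{jj}z_j$. Adding the conditional variance of $\zeta_j$ and its squared conditional mean gives $\mathbb E[\|\zeta_j\|^2\mid Z_j]\le\kappa\langle f_j,\Sigma f_j\rangle/n$. Hence
$$\mathbb E[z_j\mid Z_j]\le\epsilon G_{jj},\qquad\mathbb E\sum_jz_j\le\epsilon d_2^2 .$$

(a) The sum $\|G^\circ\|_{\rm HS}^2$ has mean $(1-1/n)d_2^2$. Since $\mathbb E[G_{12}^2\mid Z_1]\le\epsilon/n$ and $G_{12}^2\le\epsilon^2$, the variance formula for U-statistics bounds its variance by $C(\epsilon+\epsilon^2)d_2^2$. Combine this with $\|R\|_{\rm HS}=o_P(d_2)$ and (7).

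(b) From $H'_{jj}\le G_{jj}+(H'_{jj}z_j)^{1/2}$ we get $H'_{jj}\le2G_{jj}+z_j$. Also $|H'_{jj}-G_{jj}|\le\epsilon H'_{jj}+(H'_{jj}z_j)^{1/2}$. Thus $\mathbb E[|H'_{jj}-G_{jj}|\mid Z_j]\le C\sqrt\epsilon\,G_{jj}$, and
$$\mathbb E\sum_j|H'_{jj}-G_{jj}|\,|g(Z_j)|\le C\sqrt\epsilon\,\mathbb E[\ell|g|]\le C\sqrt{\epsilon d_2L}.$$
The sum $\sum G_{jj}g(Z_j)$ has mean $\mathbb E[\ell g]$ and variance $O(d_2)$. By (7), replacing $H'$ by $H$ costs at most $\sqrt2|\mathbf g|=O_P(\sqrt{d_2})$.

(c) Since $H_{ii}\le\epsilon$, it suffices to treat $\mathbf g^TH\mathbf g$. Let $f=(\Sigma+\gamma)^{-1}\nu$, $\tilde f=\langle f,\phi(\cdot)\rangle$ and $u=g-\tilde f$. Then $\mathbb E[g\tilde f]=\langle \nu,f\rangle\ge\mathbb E\tilde f^2$, so $\mathbb E\tilde f^2$ and $\mathbb Eu^2$ are both at most $\mathbb Eg^2$. Moreover $\mathbb Eu=0$ and $\mathbb E[u\phi]=\gamma f$. Hence
$$\zeta=\frac1n\sum_iu(Z_i)(\phi_i-\bar\phi)-\gamma f\qquad\text{satisfies}\qquad\|\zeta\|^2=O_P(\kappa\,\mathbb Eg^2/n).$$
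Since $n^{-1}\Phi\mathbf g=(\hat\Sigma+\gamma)f+\zeta$, we obtain
$$|H\mathbf g-\Phi^*f|^2\le n\|\zeta\|^2/\gamma=O_P(\epsilon d_2).$$
Finally, $\mathbf g^T\Phi^*f=\sum_ig(Z_i)\tilde f(Z_i)+O_P(\mathbb Eg^2)$. The last sum has mean $n\langle \nu,f\rangle$, and its variance is $O(d_2)$ because $g$ is bounded. ∎

## 8. Asymptotic approximation of the test statistics

We pass to independent labels by the coupling of Hájek (1960). Let $(Z_i,\xi_i)$ be i.i.d., where $\xi_i=\omega_u$ with probability $n_u/n$, and $Z_i\sim P_u$ given $\xi_i=\omega_u$. Then $Z_i\sim P$, and
$$g(Z_i):=\mathbb E[\xi_i\mid Z_i]=\frac{\sqrt{n_1n_2}}n\,\frac{d(P_2-P_1)}{dP}(Z_i).$$
The function $g$ is uniformly bounded and centered, with $\mathbb Eg^2\asymp\chi_n^2$ and $\mathbb E[g\phi]=n^{-1}\sqrt{n_1n_2}\,\delta$.

One of the two classes has an excess of $M\ge0$ labels. Switch $M$ of its labels, chosen uniformly at random, and call the result $y$, the *balanced version* of $\xi$. By symmetry, $y$ is uniform among the vectors with $n_u$ entries equal to $\omega_u$.

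Given $(\xi,y)$, the $Z_i$ are independent, and all but $M$ of them have the law prescribed by $y_i$. The squared Hellinger distance between $P_1$ and $P_2$ is at most $\chi_n^2$, it is subadditive over products, and $\mathbb EM\le\sqrt n$. So the law of $(Z,y)$ is within total variation distance $n^{1/4}\chi_n$ of the law of the actual data in random order. Whenever $n^{1/4}\chi_n\to0$, we may and do compute both statistics from $(Z,y)$.

**Proposition 10.** *(a) If $\|H^\circ\|_{\rm HS}\to\infty$ in probability and $n\chi_n^2=O_P(\|H^\circ\|_{\rm HS})$, then*
$$U_n-\frac{\mathbf g^TH^\circ\mathbf g}{\sqrt2\,\|H^\circ\|_{\rm HS}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*(b) If $t_2\to\infty$ in probability and $n\chi_n^2=O_P(t_2)$, then, with $b_i=\tau(H_{ii}-t_1/n)$,*
$$\widehat T_n=(1+o_P(1))\Big\{V_n+\frac{\mathbf g^TH^\circ\mathbf g+b^T\mathbf g}{\sqrt2\,t_2}+\beta_n+o_P(1)\Big\}. \tag{9}$$
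*Here $\beta_n\ge0$, and $\beta_n=o_P(1)$ if and only if $t_1^2/(nt_2)=o_P(1)$. The sequence $V_n$ is tight, and for every real $t$,*
$$\mathbb Ee^{itV_n}-\mathbb Ee^{-t^2\sigma_n^2/2}\to0, \tag{10}$$
*where the bounded nonnegative variable $\sigma_n^2$ is*
$$\sigma_n^2=1+\Big(\frac{\tau^2}2-1\Big)\frac D{t_2^2}-\frac{\tau^2}2\,\frac{t_1^2}{nt_2^2}. \tag{11}$$

*Proof.* We apply Lemma 12 conditionally on the $Z_i$, with $A=H^\circ$ in (a) and $A=H$ in (b). Its hypotheses hold in probability, since $|\mathbf g|^2=O_P(n\chi_n^2)$ and $\sum g(Z_i)=O_P(\sqrt n)$. This suffices: the lemma holds along every deterministic sequence, so it is uniform over inputs that obey its hypotheses with given bounds. We obtain (a), and also (10) for
$$V_n=\frac{Y-t_1-\mathbf g^TH^\circ\mathbf g-b^T\mathbf g}{\sqrt2\,t_2}.$$
Tightness follows from (10) and the boundedness of $\sigma_n$.

Now (4) gives (9) with $\beta_n=Y^2/\{\sqrt2\,t_2(n-Y)\}$. We have $Y-t_1=O_P(t_2^{3/2})$ and $t_1\ge t_2^2$, so $Y/t_1\to1$ in probability. Thus $\beta_n=o_P(1)$ implies $t_1^2/(nt_2)=o_P(1)$. Conversely, the latter implies $t_1=o_P(n)$, and hence $\beta_n=o_P(1)$. ∎

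## 9. Proof of the results under the null hypothesis

### 9.1 Proof of Theorem 1 and Corollary 2

Suppose that $\gamma_n\ge c>0$ along a subsequence. Since $F_n\ge0$,
$$-\sqrt2\,\widehat T_n\le\operatorname{Tr}\hat\Sigma_W\,\big(c^{-1}+\|\hat\Sigma_W\|^{-1}\big).$$
The right side converges in probability to a finite constant, which rules out a normal limit. We may thus assume $\gamma_n\to0$.

Then $t_2\to\infty$ in probability by Lemma 8. When $k$ and $P$ vary, the same follows from Proposition 7. In both cases Proposition 7 shows that (5) and (6) are equivalent. We now use Proposition 10(b) with $g=0$, noting that
$$\frac{\tau^2}2-1\to\frac{1-6\rho_1\rho_2}{2\rho_1\rho_2}.$$

If (6) holds, then $\beta_n\to0$ and $\sigma_n^2\to1$ in probability, so $\widehat T_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.

Conversely, assume the normal limit. By (9), $V_n+\beta_n\xrightarrow{\mathcal D}\mathcal N(0,1)$, so $(V_n,\beta_n,\sigma_n^2)$ is tight. Let $(V,\beta,\sigma^2)$ be a subsequential limit in distribution. By (10), $V$ is a mixture of centered normal laws with bounded variances, so $\mathbb EV=0$. Since $\mathbb E(V+\beta)=0$ and $\beta\ge0$, we get $\beta=0$ almost surely.

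It follows that $\mathbb Ee^{-t^2\sigma^2/2}=e^{-t^2/2}$ for all $t$, which forces $\sigma^2=1$ almost surely. Hence $\beta_n\to0$ and $\sigma_n^2\to1$ in probability, and (11) yields (6). This proves Theorem 1.

Under the hypotheses of Corollary 2, $d_1/d_2\ge d_2\to\infty$. So $n\gamma_n\to\infty$, and the bars can be dropped. By (2), $L=O(d_2)=o(d_2^2)$. Moreover $d_1^2/(nd_2)=O(\gamma d_1)\to0$. Thus (5) holds. ∎

### 9.2 Proof of Theorem 3

(i) Let $x_p=\lambda_p/(\lambda_p+\gamma)$, so that $\sum x_p^a\le C\gamma^{-a}$. Hölder's inequality gives
$$\sum_p x_p\le\Big(\sum_p x_p^a\Big)^{1/(2-a)}\Big(\sum_p x_p^2\Big)^{(1-a)/(2-a)}.$$
Consequently
$$\frac{d_1}{d_2\gamma n}\le C\,(n^{1-a/2}\gamma)^{-2/(2-a)}\,d_2^{-a/(2-a)}\to0, \tag{12}$$
and Corollary 2 applies.

(ii) Take $\mathcal X=\mathbb N$ and $k(x,x')=\mathbb 1\{x=x'\}$. By hypothesis, $n^a/(1+n\gamma_n)^2$ is unbounded. We can therefore choose $N_1<N_2<\cdots$ such that, with $m_j=\lfloor2^{-j}N_j^a\rfloor$ and $\theta_j=N_j\gamma_{N_j}$,
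$$v_j:=\frac{m_j}{(1+\theta_j)^2}\ge j+\sum_{l<j}m_l .$$
Let $P$ have, for each $j$, a block of $m_j$ atoms of mass $1/N_j$. Put the remaining mass on one further point. Then (B) holds. Since $\Sigma$ is dominated by the diagonal operator whose entries are the masses, $\sum\lambda_p^a\le2$.

Take $n=N_j$, and let $c_x$ be the number of observations equal to $x$. The hat matrix $H''$ of the vectors $k(Z_i,\cdot)$ satisfies $\|H-H''\|_{\rm HS}\le\sqrt2$, as in (7), and
$$\|H''\|_{\rm HS}^2=\sum_x\frac{c_x^2}{(c_x+\theta_j)^2},\qquad\sum_iH_{ii}''^{\,2}=\sum_x\frac{c_x}{(c_x+\theta_j)^2}.$$
The blocks $l<j$ and the extra point contribute at most $v_j$ to the first sum. The other atoms satisfy $\mathbb Ec_x^2\le2nP(x)$ and have total mass at most $2^{1-j}n^{a-1}\le4m_j/n$. Their expected contribution is thus at most $8v_j$. Hence $t_2^2=O_P(v_j)$.

The number of atoms of block $j$ observed exactly once is at most $m_j$, and has mean at least $m_j/e$. It is therefore at least $m_j/6$ with probability at least $1/6$. On that event the second sum is at least $v_j/6$. Since $v_j\to\infty$, the ratio $D/t_2^2$ does not tend to zero in probability, and (6) fails. ∎

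### 9.3 Proof of Theorem 4

(i) Proposition 7 gives $t_1=o_P(n)$. Apply Lemma 8, and then Proposition 10(a) with $g=0$. If $\liminf n\gamma_n>0$, then $\bar d_1\le d_1=o(1/\gamma_n)=o(n)$.

(ii) Let $P$ be uniform on $\{0,1\}^{\mathbb N}$, and let
$$k(x,x')=\sum_{j\ge1}c_j\,\mathbb 1\{x\text{ and }x'\text{ share their first }r_j\text{ digits}\}.$$
Start from $r_0=0$ and $c_1=1$. Given $r_{j-1}$ and $c_j$, choose $N_j$ such that
$$N_j^2>2^{r_{j-1}},\qquad\theta_j:=N_j\gamma_{N_j}\le c_j2^{-r_{j-1}}/j .$$
Then choose $r_j$ with $N_j^2\le2^{r_j}<2N_j^2$, and put $c_{j+1}=\min\{c_j/2,\ \theta_j/(jN_j)\}$. Assumptions (A1) and (B) hold.

Take $n=N_j$. Consider the event that exactly one pair of observations, say $Z_p$ and $Z_q$, share their first $r_j$ digits. Its probability is
$$\binom n22^{-r_j}\prod_{i\le n-2}(1-i2^{-r_j})\ge\frac1{16}.$$
We work on this event. Let $v\in\mathbb R^n$ have entries $1/\sqrt2$ at $p$, $-1/\sqrt2$ at $q$, and zero elsewhere.

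The centered Gram matrix of the first $j$ terms of $k$ vanishes on $\mathbf 1$ and $v$. On their orthogonal complement it equals $c_jI$ plus a positive matrix of rank at most $2^{r_{j-1}}+1$. The remaining terms of $k$ add a positive matrix of trace at most $2\theta_j/j$. By the identity in Lemma 11(a), they change the hat matrix by at most $2/j$ in trace norm. Hence
$$H=\frac{c_j}{c_j+\theta_j}\,(\Pi-vv^T)+R,$$
where $R$ has trace norm at most $4/j$.

It follows that $\|H^\circ\|_{\rm HS}^2\to3/2$. Since $y$ is independent of $Z$ and $\mathbb E\,yy^T\preceq2I$, we also have $y^TR^\circ y=o_P(1)$. Thus, on an event of probability at least $1/16$,
$$U_n=(1+y_py_q)/\sqrt3+o_P(1).$$
The leading term has at most three limiting values, so $U_n$ cannot have a continuous limit law. ∎

## 10. Proof of the results under local alternatives

### 10.1 Proof of Theorem 5

We have $d_2^2\le d_1\le\kappa/\gamma=o(n)$, so (C) gives $n^{1/4}\chi_n\to0$ and Section 8 applies. The bars can be dropped because $n\gamma\to\infty$. Lemma 9(a,c) gives
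$$\|H^\circ\|_{\rm HS}=d_2(1+o_P(1)),\qquad\frac{\mathbf g^TH^\circ\mathbf g}{\sqrt2\,\|H^\circ\|_{\rm HS}}=\Delta_n+o_P(1). \tag{13}$$

(i) This follows from (13) and Proposition 10(a).

(ii) By Proposition 7 and (2), both $D$ and $t_1^2/n$ are $O_P(1+L)=o_P(d_2)$. Hence $t_2/d_2\to1$, $\sigma_n^2\to1$ and $\beta_n\to0$ in probability. Also $|b^T\mathbf g|\le|\tau|\sqrt D\,|\mathbf g|=o_P(d_2)$. The result follows from (9) and (13).

(iii) Pass to a subsequence on which $L\ge cd_2$ for some $c>0$. We may assume that the conclusion of (ii) holds for the pairs $(P,P)$, since otherwise we are done. Theorem 1 then gives
$$d_1^2/n=o\big((d_2^2+L)^{1/2}\big)=o(L).$$
It also gives (6), which concerns only the law of $Z$. Thus $\sigma_n^2\to1$ and $\beta_n\to0$ in probability, for every sequence that satisfies (C) and has pooled distribution $P$.

Define
$$g=-\operatorname{sign}(\tau)\sqrt{d_2/L}\;\frac{\ell-d_1}n,\qquad dP_u=(1+\omega_ug)\,dP .$$
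Since $\mathbb Eg=0$ and $\sup|g|=O(\epsilon)$, these are probability distributions for large $n$. Their pooled distribution is $P$, the function $g$ is the one of Section 8, and $n\mathbb Eg^2\le d_2$. So (C) holds. Lemma 9(b) and $\sum g(Z_i)=O_P(\sqrt{d_2})$ give
$$b^T\mathbf g=-|\tau|\sqrt{d_2L}\,(1+o_P(1)),$$
whereas $t_2^2=O_P(d_2^2+L)=O_P(d_2L)$.

Suppose that $\widehat T_n-\Delta_n\xrightarrow{\mathcal D}\mathcal N(0,1)$. Then $\widehat T_n$ is tight, and (9) and (13) give $\widehat T_n-\Delta_n=V_n-R_n+o_P(1)$, where
$$R_n=\Delta_n\Big(1-\frac{\|H^\circ\|_{\rm HS}}{t_2}\Big)+\frac{|b^T\mathbf g|}{\sqrt2\,t_2}\ge0 .$$
Both $V_n$ and $V_n-R_n$ are asymptotically standard normal. Comparing means in a joint subsequential limit shows that $R_n=o_P(1)$. This contradicts the estimates for $b^T\mathbf g$ and $t_2$, because $\tau$ has a nonzero limit. ∎

### 10.2 Proof of Corollary 6

Since $d_1'\ge d_2'^{\,2}$, we have $d_2'/(n\gamma)\to0$. Hence $n\gamma\to\infty$ and $\eta_n^2/\gamma\to0$.

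Write $dP/dP_1=1+u$, so that $\|u\|_{L^2(P_1)}\le\eta_n$. Let $\psi(x)=(\Sigma_1+\gamma)^{-1/2}(k(x,\cdot)-\mu_1)$. With $\mathbb E_1$ denoting expectation under $P_1$,
$$\mathcal E:=(\Sigma_1+\gamma)^{-1/2}(\Sigma-\Sigma_1)(\Sigma_1+\gamma)^{-1/2}=\mathbb E_1[u\,\psi\otimes\psi]-\mathbb E_1[u\psi]\otimes\mathbb E_1[u\psi].$$
We have $\|\psi\|^2\le\kappa/\gamma$ and $\mathbb E_1\psi\otimes\psi\preceq I$. Therefore $\mathbb E_1\langle\psi,B\psi\rangle^2\le(\kappa/\gamma)\|B\|_{\rm HS}^2$ for every Hilbert–Schmidt operator $B$. By Cauchy–Schwarz,
$$\|\mathcal E\|_{\rm HS}\le\eta_n\sqrt{\kappa/\gamma}+\eta_n^2\to0,\qquad|\operatorname{Tr}\mathcal E|\le\eta_n\sqrt{\kappa d_1'/\gamma}+\eta_n^2=o(d_1').$$

It follows that $(\Sigma+\gamma)^{-1}$ lies between $(1-o(1))(\Sigma_1+\gamma)^{-1}$ and $(1+o(1))(\Sigma_1+\gamma)^{-1}$. Hence $d_r$ is asymptotic to the Schatten $r$-norm of $\Sigma^{1/2}(\Sigma_1+\gamma)^{-1}\Sigma^{1/2}$. This operator has the same nonzero eigenvalues as $\Sigma_1(\Sigma_1+\gamma)^{-1}+\mathcal E$, so $d_r/d_r'\to1$ for $r=1,2$.

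Consequently $\Delta_n\to\rho_1\rho_2\Delta/\sqrt2$, and $L=o(d_2)$ by (2). Finally, $\chi_n^2\le(n/n_1)\eta_n^2$ gives (C), and Theorem 5(ii) applies. ∎

## Appendix A. Technical lemmas

**Lemma 11.** *Let $A$ and $A'$ be the hat matrices of $(v_i)$ and $(v_i')$, with Gram matrices $\Gamma$ and $\Gamma'$.*

*(a) We have $A-A'=n\gamma(\Gamma'+n\gamma)^{-1}(\Gamma-\Gamma')(\Gamma+n\gamma)^{-1}$. If $\Gamma-\Gamma'$ has rank at most $r$, then $\|A-A'\|_{\rm HS}^2\le r$ and $|\operatorname{Tr}(A-A')|\le r$.*

*(b) Let $S$ be positive and trace class, and put*
$$G_{ij}=n^{-1}\langle v_i,(S+\gamma)^{-1}v_j\rangle,\qquad\mathcal E=(S+\gamma)^{-1/2}\Big(n^{-1}\sum_iv_i\otimes v_i-S\Big)(S+\gamma)^{-1/2}.$$
*Then $\|A-G\|_{\rm HS}\le\|\mathcal E\|_{\rm HS}$, with no smallness assumption on $\mathcal E$.*

*(c) If $v_i'=c_iv_i$, with $0\le c_i\le1$ and $c_i=1$ for $i\notin J$, then $\sum_{i\in J}A'_{ii}\le\sum_{i\in J}A_{ii}$.*

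*Proof.* (a) The formula is the resolvent identity. It bounds the rank of $A-A'$, and $-I\preceq A-A'\preceq I$.

(b) Let $\Psi$ have columns $n^{-1/2}(S+\gamma)^{-1/2}v_i$. The operator $I+\mathcal E=\Psi\Psi^*+\gamma(S+\gamma)^{-1}$ is invertible and dominates $\Psi\Psi^*$. So $V=(I+\mathcal E)^{-1/2}\Psi$ is a contraction. Now $A=V^*V$ and $G=V^*(I+\mathcal E)V$, so $G-A=V^*\mathcal EV$.

(c) Let $B=\sum_{i\notin J}v_i\otimes v_i+n\gamma$ and $Q=B^{-1/2}(\sum_{i\in J}v_i\otimes v_i)B^{-1/2}$. Then $\sum_{i\in J}A_{ii}=\operatorname{Tr}[Q(Q+I)^{-1}]$, which is increasing in $Q$. Passing to the $v_i'$ decreases $Q$ and leaves $B$ unchanged. ∎

The next lemma adapts the classical central limit theorem for quadratic forms (cf. de Jong, 1987) to balanced labels.

**Lemma 12.** *Let $A$ be deterministic symmetric $n\times n$ matrices with $\|A\|\le1$ and $s=\|A\|_{\rm HS}\to\infty$. Let $\xi_i\in\{\omega_1,\omega_2\}$ be independent with means $g_i$, where $|g|^2=O(s)$ and $\sum g_i=O(\sqrt n)$. Let $y$ be the balanced version of $\xi$. Put*
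$$b_i=\tau\Big(A_{ii}-\frac{\operatorname{Tr}A}n\Big),\qquad\sigma^2=\frac{\|A^\circ\|_{\rm HS}^2+|b|^2/2}{s^2},\qquad V=\frac{y^TAy-\operatorname{Tr}A-g^TA^\circ g-b^Tg}{\sqrt2\,s}.$$
*Then $\mathbb Ee^{itV}-e^{-t^2\sigma^2/2}\to0$ for every real $t$.*

*Proof.* Let $B=A^\circ$, so that $\|B\|\le2$, and let $Q(x)=x^TBx+b^Tx$. Since $y_i^2=1+\tau y_i$ and $\sum y_i=0$, we have $V=(Q(y)-Q(g))/(\sqrt2s)$. The numbers $I_i=\sum_jB_{ij}^2+b_i^2$ satisfy $I_i\le C$ and $\sum I_i\le Cs^2$.

*Step 1: independent labels.* Let $e=\xi-g$. Then
$$Q(\xi)-Q(g)=Q(e)+2g^TBe,\qquad g^TBe=O_P(|g|)=o_P(s).$$
The $e_i$ are uniformly bounded, with variances $v_i=1+\tau g_i-g_i^2$. Replace them one at a time by independent $\mathcal N(0,v_i)$ variables. The function $Q$ is affine in coordinate $i$, and its slope has third absolute moment at most $CI_i^{3/2}$. By Taylor's formula, the characteristic function of $Q/(\sqrt2s)$ changes in total by at most $C|t|^3s^{-3}\sum I_i^{3/2}=O(1/s)$.

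After a rotation, the Gaussian version of $Q$ is $\sum_p\{\alpha_p(N_p^2-1)+\alpha_p'N_p\}$. Here the $N_p$ are independent standard normal variables, $|\alpha_p|\le C$, and $\sum(\alpha_p^2+\alpha_p'^{\,2})\le Cs^2$. Its variance is
$$2\sum_{i,j}B_{ij}^2v_iv_j+\sum_ib_i^2v_i=2s^2\sigma^2+O\Big(\sum_i|g_i|I_i\Big)=2s^2\sigma^2+O(|g|s).$$
Expanding the logarithm of its characteristic function at $t/(\sqrt2s)$ gives $-t^2\sigma^2/2+o(1)$.

*Step 2: $Q(y)-Q(\xi)=o_P(s)$.* Let $J$ be the class in excess and $S\subset J$ the set of switched indices. Then $y=\xi+c\mathbf 1_S$ with $|c|=\omega_2-\omega_1$. Since $|S|=|\sum\xi_i|/|c|$ and $|J|\ge\min(n_1,n_2)$, the fraction $q=|S|/|J|$ is $O_P(n^{-1/2})$. With $x=2B\xi+b$,
$$Q(y)-Q(\xi)=c\,\mathbf 1_S^Tx+c^2\,\mathbf 1_S^TB\mathbf 1_S .$$

Given $\xi$, the variable $\mathbf 1_S^Tx$ has mean $q\mathbf 1_J^Tx$ and variance at most $q|x|^2$. This variance is $o_P(s^2)$, because $\mathbb E|x|^2=O(s^2)$. The vector $\mathbf 1_J$ is a combination of $\mathbf 1$ and $\xi$ with bounded coefficients. Using $\mathbf 1^Tb=0$ and $s\le\sqrt n$, we see from means and variances that both $\mathbf 1^Tx$ and $\xi^Tx$ are $O_P(\sqrt n\,(1+|g|))$. The conditional mean is therefore $O_P(1+|g|)=o_P(s)$.

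Finally, let $B_J$ be the submatrix of $B$ indexed by $J$. Let $p_r\le q^r$ be the conditional probability that $r$ given elements of $J$ belong to $S$. Sorting pairs of indices by their overlap gives
$$\mathbb E[(\mathbf 1_S^TB\mathbf 1_S)^2\mid\xi]=(2p_2-4p_3+2p_4)\|B_J\|_{\rm HS}^2+4(p_3-p_4)|B_J\mathbf 1|^2+p_4(\mathbf 1^TB_J\mathbf 1)^2 .$$
This is at most $2q^2s^2+16q^3n+4q^4n^2=O_P(1)$. ∎
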